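# Beyond the √n Sparsity Barrier for Edge Effects in Natural Gaussian Graphical Regression: A Sharp n^{3/4} Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian graphical regression lets both the mean and the precision matrix of $p$ responses depend on $q$ covariates. Liu and Yu argued, by comparing upper bounds, that the natural parametrization tolerates a less sparse mean than the usual one. We show that such an advantage exists at the information-theoretic level, and we determine its size. Let $s_\gamma$ covariates act on the mean parameter of each response. Assume bounded, weakly dependent covariates, a well-conditioned and sufficiently sparse precision matrix, a moment bound on the design, and the regime $q\ge s_\gamma^{2+\nu}$, $s_\gamma\log^2q\le n$, $\log(np)\lesssim\log q$. Under the natural parametrization, the minimax rate for the effect of a covariate on an edge is then

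$$n^{-1/2}+(s_\gamma\log q/n)^2 .$$

The unknown mean thus enters through the fourth power of its estimation error, and root-$n$ estimation is possible exactly when $s_\gamma\lesssim n^{3/4}/\log q$. For every other mean of the form $f(\Omega(u))\Gamma u$, including the usual $\Gamma u$, the error is at least of order $n^{-1/2}+s_\gamma\log q/n$, so root-$n$ estimation stops by $\sqrt n/\log q$. We also obtain confidence intervals and support recovery below the new threshold. A polynomial-time estimator attains the rate when the sparsity of the graph is bounded.

## 1 Introduction

In a Gaussian graphical model, the zeros of the precision matrix encode conditional independence. Co-expression quantitative trait locus studies ask how genetic variants change this structure. The same variants also shift mean expression, often in large numbers, so the mean is a high-dimensional nuisance parameter.

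Let $X\in\mathbb R^p$ be the responses and $u\in\mathbb R^q$ the covariates, and put $u_0=1$. We consider

$$X\mid u\sim N\big(f(\Omega(u))\,\Gamma u,\ \Omega(u)^{-1}\big),\qquad \Omega(u)=\sum_{h=0}^qB_hu_h, \tag{1}$$

where the $B_h$ are symmetric. The *link* $f:(0,\infty)\to(0,\infty)$ is known and acts on eigenvalues. Zhang and Li (2023) take $f=1$, and Liu and Yu (2024) take the natural link $f(x)=1/x$. The matrix $B_0$ is the population graph. For $h\ge1$, we call $[B_h]_{jk}$ the *edge effect* of covariate $h$ on the pair $(j,k)$. Let $s_\gamma$ bound the number of nonzeros in a row of $\Gamma$, and let $s_\beta$ do the same for $[B_0,\dots,B_q]$.

Existing guarantees for the graph stop near $s_\gamma=\sqrt n$. For a constant precision matrix, Chen et al. (2016) obtain efficient entrywise estimates when $s_\gamma=o(\sqrt n/\log q)$. For $f=1$, the two-stage method of Zhang and Li (2023) is analyzed under $s_\gamma=o(n^{1/3})$, and Meng et al. (2024) develop debiased inference. For the natural link, Liu and Yu (2024) allow $(s_\gamma+s_\beta)^2\log(pq)=o(n)$. They leave the minimax rate open, and their comparison of the two models concerns sufficient conditions for particular algorithms. It does not show that one model is statistically easier than the other.

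A barrier at $\sqrt n$ is familiar from precision matrices and linear regression, where it is intrinsic (Ren et al., 2015; Cai and Guo, 2017). Higher-order corrections can pass it in some problems (Robins et al., 2008; Chetverikov et al., 2026). For example, Mackey et al. (2018) reach sparsity $n^{2/3}$ by exploiting non-Gaussian errors. In our setting the errors are Gaussian, and the gain comes from the link.

In this work we determine the entrywise minimax rates of the natural model, under the assumptions and in the regime of Section 4. Edge effects can be estimated at the root-$n$ rate exactly up to $s_\gamma\asymp n^{3/4}/\log q$. The population graph has threshold $\sqrt n/\log q$. Among the links in (1), only the natural one lets edge effects pass that barrier. Our covariate assumptions are stronger than those of Liu and Yu. In particular we require summable third moments, and we prove that this requirement cannot simply be dropped.

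Section 2 explains why the link matters. Section 3 constructs the estimator, Section 4 states the results, and Section 5 discusses their limits. The proofs are in Section S1.

## 2 Parametrizations for Covariate-adjusted Graphical Models

We call $f$ *natural* if $g(x)=xf(x)$ is constant. After rescaling $\Gamma$, this means $\Omega(u)\,\mathbb E(X\mid u)=\Gamma u$. Such conditional laws also occur in mixed graphical models (Lauritzen and Wermuth, 1989; Cheng et al., 2017).

Liu and Yu hold the diagonal of $\Omega(u)$ constant and divide each row of the natural parameters by its diagonal entry. Their model is therefore a submodel of (1), and our $B_h$ are the matrices targeted by their final rescaling step. Our upper bounds allow the diagonal to vary with $u$. Our lower bounds hold with it constant.

### 2.1 What an Undetected Mean Does

The following heuristic guides the proofs. Suppose part of $\Gamma u$ is too diffuse to detect, so that it acts like noise with covariance matrix $E$. The entries of $E$ can be of order $s_\gamma\log q/n$. Writing $\Omega=\Omega(u)$, the apparent precision matrix is

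$$\big(\Omega^{-1}+f(\Omega)Ef(\Omega)\big)^{-1}=\Omega-g(\Omega)\,E\,g(\Omega)+O(\|E\|^2).$$

If $g$ is not constant, the leading perturbation varies with $u$ and imitates an edge effect. For the natural link, the expression equals

$$\Omega(u)-E+E\,(\Omega(u)+E)^{-1}E .$$

The population graph absorbs the term $-E$. Only the term quadratic in $E$ varies with $u$.

To turn this into an upper bound, we must handle a mean with strong components, a graph estimated from the same data, and $p\gg n$.

## 3 Estimation

This section concerns the natural link. We observe $n$ independent copies of $(u,X)$ and, for simplicity, assume that three divides $n$. We write $P$ for expectation over a new observation and $P_n$ for the average over the fold in use.

### 3.1 Moment Equations

Let $t=(t^\gamma,t^\beta)$, with $t^\gamma\in\mathbb R^q$ and $t^\beta=(t_{al})_{0\le a\le q,\,l\in[p]}$. Define

$$t(u)_l=\sum_{a=0}^qt_{al}u_a,\qquad Z[t]=t(u)^\top X-u^\top t^\gamma .$$

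The parameter of node $j$ is $\theta_j=(\gamma_j,\beta_j)$, where $\gamma_j$ is row $j$ of $\Gamma$ and $\beta_j=([B_a]_{jl})_{a,l}$. Put $Y_j=Z[\theta_j]$. Given $u$, we have $Y\sim N(0,\Omega(u))$ and $\mathrm{Cov}(X,Y\mid u)=I$. Hence the function

$$\psi_j(t,\vartheta)=Z[t]Z[\vartheta]-t(u)_j$$

satisfies

$$\mathbb E[\psi_j(t,\theta_j)\mid u]=0,\qquad \psi_j(t,\vartheta)-\psi_j(t,\theta_j)=Z[t]\,Z[\vartheta-\theta_j]. \tag{2}$$

These are score matching equations (Hyvärinen, 2005).

Let $\hat W$ estimate $(\mathbb E\,uu^\top)^{-1}$, and set $\hat w_0=1$ and $\hat w_h=(\hat Wu)_h$ for $h\ge1$. Given preliminary values $\vartheta=(\vartheta_1,\dots,\vartheta_p)$, define

$$T_{jka}(\vartheta)=(\vartheta_j)_{ak}-P_n[\hat w_a\,\psi_j(\vartheta_k,\vartheta_j)]. \tag{3}$$

This is a covariate-weighted version of the residual-product corrections of Liu (2013) and Janková and van de Geer (2015). Its bias is essentially quadratic in the errors of $\vartheta$. We will choose $\vartheta$ so that the bias is of fourth order in the error of the mean.

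### 3.2 The Algorithm

The algorithm uses $s_\gamma,s_\beta\ge1$ and the constant $K$ of Section 4, all of which need only be upper bounds. It has a *basic* version, for which we put $\kappa=s_\beta$, and a *refined* version, for which we put $\kappa=1$. Set

$$L=\log(npq),\quad \lambda=\sqrt{L/n},\quad s=\lceil16K^3\rceil(s_\gamma+s_\beta),$$

$$\varepsilon=s\lambda^2,\quad \tau=s_\beta\lambda^2,\quad \eta=\sqrt\varepsilon+s_\beta\tau,\quad r=\sqrt\tau+\sqrt\kappa\,\varepsilon,$$

and define the norm

$$N(t)=\|t\|_2+\|t^\gamma\|_1/\sqrt s+\|t^\beta\|_1/\sqrt{s_\beta}.$$

We identify $t^\beta$ with $(0,t^\beta)$. The symbol $e$ ranges over all coordinate vectors, and $\|\cdot\|_\infty$ of a matrix is its largest row $\ell_1$ norm. The constants $C_1,C_2,C_3$ depend only on $K$ and are chosen sufficiently large, in that order. Split the sample into three equal folds.

1. **Pilot (fold 1).** Choose a symmetric $\hat W$ with $\|\hat W\|_\infty\le K$ and $\|\hat WP_n[uu^\top]-I\|_{\max}\le C_1\lambda$. For each $j$, let $\tilde\theta_j$ minimize $\|\vartheta^\gamma\|_1/\sqrt s+\|\vartheta^\beta\|_1/\sqrt{s_\beta}$ subject to $\max_e|P_n\psi_j(e,\vartheta)|\le C_1\lambda$. Put $\Theta_j=\{\vartheta:N(\vartheta-\tilde\theta_j)\le C_2\sqrt\varepsilon\}$.

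2. **Refinement (fold 1).** The basic version sets $\bar\theta=\tilde\theta$. The refined version chooses $\bar\theta\in\prod_l\Theta_l$ such that, for all $t$ and all $v=(0,v^\beta)$,
$$\Big|\sum_{a,l}v_{al}\,P_n[u_a\psi_l(t,\bar\theta_l)]\Big|\le C_1\eta\,N(v)N(t). \tag{4}$$

3. **First correction (fold 2).** Let $\check\beta_j$ keep the $s_\beta$ entries of $(T_{jka}(\bar\theta))_{a,k}$ that are largest in absolute value, and set the others to zero.

4. **Calibration (fold 2).** Choose $\hat\theta_j\in\Theta_j$ such that
$$N(\hat\theta_j^\beta-\check\beta_j)\le C_3r,\qquad \max_{0\le a\le q}\max_e|P_n[u_a\psi_j(e,\hat\theta_j)]|\le C_1\lambda. \tag{5}$$

5. **Final correction (fold 3).** Compute $T_{jkh}(\hat\theta)$.

Let $[\hat B_h]_{jk}$ be the average of the output of Step 5 over the three cyclic rotations of the folds. Choices are made measurably, and the output is zero if some program is infeasible. The basic version solves only linear and second-order cone programs of polynomial size. We do not claim an efficient algorithm for (4).

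Step 1 follows the Dantzig selector and CLIME (Candès and Tao, 2007; Cai et al., 2011), and the rotation is cross-fitting (Chernozhukov et al., 2018). Step 4 is in the spirit of calibrated estimation (Tan, 2020). It makes the residuals nearly orthogonal to each regressor *multiplied by one more covariate*. This removes the cross terms between errors in the mean and errors in the graph.

## 4 Theoretical Properties

Fix $K\ge1$. We write $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm and $S=\mathbb E\,uu^\top$.

**Assumption 1.** The covariates satisfy $\mathbb Eu=0$, $\max_a|u_a|\le K$, $\|v^\top u\|_{\psi_2}\le K\|v\|_2$ for all $v$, and $\|S^{-1}\|_\infty\le K$. Moreover,

$$\max_{a\in[q]}\sum_{b,c\in[q]}|\mathbb E\,u_au_bu_c|\le K. \tag{6}$$

This holds for centered genotypes that form independent blocks of bounded size with well-conditioned covariance. The estimator need not know the blocks or the law of $u$.

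**Assumption 2.** The eigenvalues of $\Omega(u)$ lie in $[1/K,K]$ almost surely. For every $j$, $\|\gamma_j\|_0\le s_\gamma$ and $\|\beta_j\|_0\le s_\beta$.

**Assumption 3.** We have $\|X_l\|_{\psi_2}\le K$ for all $l$, and $\|t(u)^\top X\|_{L^8}\le K\|t^\beta\|_2$ whenever $\|t^\beta\|_0\le s_\beta$.

The last condition is an eighth-moment version, for sparse vectors, of Liu and Yu's upper eigenvalue bound. When $s_\beta$ is bounded, it follows from the other conditions after enlarging $K$.

Let $\mathcal P_f$ be the class of laws (1) that satisfy Assumptions 1–3. Put $w_0=1$, $w_h=(S^{-1}u)_h$, and

$$\phi_{jkh}=w_h\,\big(Y_jY_k-\Omega(u)_{jk}\big).$$

**Theorem 1.** *Let $f(x)=1/x$. There are constants $c,C>0$, depending only on $K$, such that the following holds for every law in $\mathcal P_f$ whenever*

$$s_\beta(s_\gamma+s_\beta)L\le cn. \tag{7}$$

*(a) With probability at least $1-1/n$,*

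$$\max_{j,k}\max_{h\ge1}\big|[\hat B_h-B_h]_{jk}\big|\le t_n:=C\Big\{\sqrt{L/n}+\kappa\,(s_\gamma L/n)^2\Big\}.$$

*(b) Fix $j,k$, $h\ge1$ and $\alpha\in(0,1)$. With probability at least $1-\alpha-1/n$,*

$$\Big|[\hat B_h-B_h]_{jk}+\frac1n\sum_{i=1}^n\phi^{(i)}_{jkh}\Big|\le C\Big\{\frac{s_\beta L}n+\kappa\Big(\frac{s_\gamma L}n\Big)^2+\sqrt{\frac{\varepsilon+\lambda}{\alpha n}}\Big\}.$$

*For $h=0$, the same bound holds with $\kappa(s_\gamma L/n)^2$ replaced by $s_\gamma L/n$.*

When $\log n\lesssim\log(pq)$, condition (7) is weaker than Liu and Yu's scaling assumption. For bounded $s_\beta$ it permits $s_\gamma$ of order $n/L$.

The lower bounds apply even to testing whether an entry is zero.

**Theorem 2.** *Fix a link $f$ and $\nu>0$. There are $K_0(f)$ and $c=c(f,\nu)>0$ with the following property. Suppose $K\ge K_0(f)$ and*

$$p\ge4,\quad s_\beta\ge4,\quad s_\gamma\ge2,\quad q\ge s_\gamma^{2+\nu},\quad s_\gamma\log^2q\le n. \tag{8}$$

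*Fix $j\ne k$ and $0\le h\le q$, and set*

$$\delta=\begin{cases}n^{-1/2}+(s_\gamma\log q/n)^2&\text{if $f$ is natural and }h\ge1,\\ n^{-1/2}+s_\gamma\log q/n&\text{otherwise.}\end{cases}$$

*(a) Every test of $[B_h]_{jk}=0$ against $|[B_h]_{jk}|\ge c\delta$ in $\mathcal P_f$ has worst-case error probabilities summing to at least $3/4$. This remains true if the covariates are known to be independent fair signs and the diagonal of $\Omega(u)$ is constant.*

*(b) If (6) is removed from Assumption 1, the testing bound holds with $\delta=n^{-1/2}+s_\gamma\log q/n$ also for the natural link and $h\ge1$.*

For $j\neq k$, let $\mathcal R_f(h)$ be the infimum of all $x$ for which some estimator $T$ satisfies $\sup_{\mathcal P_f}\mathbb P(|T-[B_h]_{jk}|>x)\le1/4$.

**Corollary 1 (minimax rates).** *Suppose $K\ge K_0(f)$, (7) and (8) hold, $s_\beta L\le\sqrt n$, and $L\le K\log q$. Up to constants depending on $K,f,\nu$:*

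| Link | Edge effect, $\mathcal R_f(h)$ with $h\ge1$ | Population graph, $\mathcal R_f(0)$ |
|---|---|---|
| natural | $\asymp n^{-1/2}+(s_\gamma\log q/n)^2$ | $\asymp n^{-1/2}+s_\gamma\log q/n$ |
| any other | $\gtrsim n^{-1/2}+s_\gamma\log q/n$ | $\gtrsim n^{-1/2}+s_\gamma\log q/n$ |

*The refined estimator attains the first row. So does the basic estimator if $s_\beta$ is bounded.*

For example, take $p\le q=n^3$, bounded $s_\beta$, and $s_\gamma=n^{0.7}$. In the natural model, edge effects are estimable at rate $n^{-1/2}$ in polynomial time. In the model of Zhang and Li, no estimator improves on $n^{-0.3}\log n$.

Let $\hat V_{jkh}$ be the average of $\{\hat w_h\psi_j(\hat\theta_k,\hat\theta_j)\}^2$ over the three final folds.

**Corollary 2 (inference and support recovery).** *Let $f(x)=1/x$ and assume (7).*

*(a) If $s_\beta L=o(\sqrt n)$ and $\sqrt\kappa\,s_\gamma L=o(n^{3/4})$, then for $h\ge1$, uniformly over $\mathcal P_f$,*

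$$\sqrt{n/\hat V_{jkh}}\;[\hat B_h-B_h]_{jk}\Rightarrow N(0,1).$$

*(b) Set to zero all estimated edge effects of magnitude at most $t_n$. With probability at least $1-1/n$, no null effect is selected and every effect larger than $2t_n$ in magnitude is selected. On the same event, the squared error summed over the edge effects of any one node is at most $4s_\beta t_n^2$.*

Part (b) needs no incoherence condition. If $\sqrt\kappa\,s_\gamma\le(n/L)^{3/4}$, its squared error is $O(s_\beta L/n)$. When $\log p\asymp L$, this is the rate that Zhang and Li (2023) obtain with a *known* mean.

## 5 Discussion

In the regime studied here, the natural parametrization has an advantage that no algorithm can reproduce under another link in (1). The advantage concerns the effects of covariates on edges, and it does not extend to the population graph.

Several questions remain open.

- For the other links we prove only lower bounds.
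- We do not know whether the factor $\kappa=s_\beta$ can be removed in polynomial time.
- The rates may improve when $q\lesssim s_\gamma^2$.
- Our estimator uses upper bounds on $K$ and the sparsities. We do not claim that its variance is efficient, and we have not evaluated it numerically.
- Our rates concern entries of $B_h$. Dividing them by an estimated diagonal entry of $B_0$ can reintroduce an error of order $s_\gamma L/n$.

---

# Supplemental Materials

## S1 Proofs

Lemmas 1–3 and Section S1.1 work under the hypotheses of Theorem 1, with constants $C$ depending only on $K$. "With high probability" means with failure probability at most $1/(100n)$, which is arranged by enlarging constants.

By (7), we may take $s_\beta\varepsilon$, and hence $\eta$, to be as small as desired. Since $\tau\le\varepsilon$,

$$\eta\sqrt\varepsilon=\varepsilon+\sqrt\tau\,\sqrt{s_\beta\tau}\,\sqrt{s_\beta\varepsilon}\le\varepsilon+\sqrt\tau\le r. \tag{S1}$$

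A *$\gamma$-atom* is an $s$-sparse unit vector with $t^\beta=0$. A *$\beta$-atom* is an $s_\beta$-sparse unit vector with $t^\gamma=0$. Sort the coordinates of each part of $t$ by magnitude and cut them into consecutive blocks. This writes $t$ as a combination of atoms with total absolute weight at most $2N(t)$, or at most $N(t)$ if $t^\gamma=0$.

For every atom, $\|Z[t]\|_{L^8}\le C$. The $\psi_2$ norm of $Z[t]$ is at most $K$ for $\gamma$-atoms and at most $K^2\sqrt{s_\beta}$ for $\beta$-atoms. Therefore

$$\|Z[t]\|_{L^8}\le CN(t),\qquad \|Z[t]\|_{\psi_2}\le C\sqrt{s_\beta}\,N(t),\qquad \|Z[t^\beta]\|_{L^2}\le KN(t^\beta). \tag{S2}$$

We will also use

$$\big\|\,\|t(u)\|_2\big\|_{\psi_2}^2\le\sum_l\|t(u)_l\|_{\psi_2}^2\le C\|t^\beta\|_2^2. \tag{S3}$$

**Lemma 1.** *Let $F$ and $G$ have $L^8$ norms at most $C$ and $\psi_2$ norms at most $A\ge1$ and $A'\ge1$. Let $|w|\le C$. With probability at least $1-2e^{-x}$,*

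$$|(P_n-P)[wFG]|\le C\big(\sqrt{x/n}+AA'x/n\big).$$

*Proof.* For integers $k\ge2$, Cauchy–Schwarz gives

$$\mathbb E|FG|^k\le(\mathbb E|FG|^4)^{1/2}(\mathbb E|FG|^{2k-4})^{1/2}\le Ck!\,(CAA')^{k-2}.$$

Apply the moment form of Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10). □

**Lemma 2.** *On any fold, with high probability, the following hold for all $j,e,t,t'$ and $0\le a\le q$.*

*(i) $|P_n[u_a\psi_j(e,\theta_j)]|\le C_1\lambda$ and $\|(P_n-P)uu^\top\|_{\max}\le C_1\lambda/K$.*

*(ii) $|(P_n-P)[u_aZ[t]Z[t']]|\le C_1\eta N(t)N(t')$.*

*(iii) The true parameter satisfies (4).*

*Proof.* The variables in (i) have bounded sub-exponential norms, and $u_a\psi_j(e,\theta_j)$ is centered by (2). There are at most $e^{CL}$ of them, so Lemma 1 and a union bound prove (i).

By bilinearity, it suffices to prove (ii) for atoms. On each pair of supports, the supremum of a bilinear form is at most twice its maximum over $1/4$-nets. Taken over all supports, these nets contain at most $e^{CsL}$ $\gamma$-atoms and $e^{Cs_\beta L}$ $\beta$-atoms. For pairs of type $\gamma\gamma$, $\gamma\beta$ and $\beta\beta$, Lemma 1 gives, respectively,

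$$C(\sqrt\varepsilon+\varepsilon),\qquad C(\sqrt\varepsilon+\sqrt{s_\beta}\,\varepsilon),\qquad C(\sqrt\tau+s_\beta\tau).$$

Each is at most $C\eta$.

At the true parameter, the sum in (4) is the empirical average of the centered variable

$$(v(u)^\top Y)Z[t]-v(u)^\top t(u).$$

Let $v$ be a $\beta$-atom. Given $u$, the variable $v(u)^\top Y$ is centered Gaussian with variance at most $K\|v(u)\|_2^2\le K^3s_\beta$. Its $\psi_2$ norm is thus at most $C\sqrt{s_\beta}$, and its $L^8$ norm is at most $C$ by (S3). The argument for (ii) therefore bounds the deviation of the first product from its mean by $C\eta$.

The second product vanishes when $t$ is a $\gamma$-atom. When $t$ is a $\beta$-atom, it has bounded sub-exponential norm by (S3), so its uniform deviation is at most $C(\sqrt\tau+\tau)$. This proves (iii). □

On the event in (i), the matrix $S^{-1}$ is feasible for $\hat W$. Every feasible choice satisfies

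$$\|\hat WS-I\|_{\max}\le C\lambda,\qquad |\hat w_a|\le K^2. \tag{S4}$$

**Lemma 3.** *Let $\hat W$ satisfy (S4), and let $\vartheta_l=\theta_l+d_l$ with $N(d_l)\le C\sqrt\varepsilon$ for all $l$. Suppose both are independent of the fold used in (3). Put $R_l=Z[d_l]$. Then*

$$T_{jka}(\vartheta)-[B_a]_{jk}=A_{jka}-P[\hat w_aR_jR_k]-(P_n-P)[\hat w_a\psi_j(\vartheta_k,\vartheta_j)], \tag{S5}$$

*where $|A_{jka}|\le C\lambda\|d_j^\beta\|_1\le C\lambda$. With high probability, the last term is at most $C\lambda$ in absolute value for all $j,k,a$.*

*Proof.* We have

$$\psi_j(\vartheta_k,\vartheta_j)=(Y_j+R_j)(Y_k+R_k)-\Omega(u)_{jk}-d_k(u)_j.$$

By (2), $\mathbb E[R_kY_j\mid u]=d_k(u)_j$ and $\mathbb E[R_jY_k\mid u]=d_j(u)_k$. Hence

$$\mathbb E[\psi_j(\vartheta_k,\vartheta_j)\mid u]=d_j(u)_k+\mathbb E[R_jR_k\mid u].$$

This gives (S5) with $A_{jka}=(d_j)_{ak}-P[\hat w_a\,d_j(u)_k]$. The bound on $A_{jka}$ follows from $\mathbb Eu=0$, (S4), and $\|d_j^\beta\|_1\le C\sqrt{s_\beta\varepsilon}\le C$.

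By (S2), $\|R_l\|_{\psi_2}\le C\sqrt{s_\beta\varepsilon}\le C$. Also $|d_k(u)_j|\le K\|d_k^\beta\|_1\le C$. The variable in the last term of (S5) therefore has bounded sub-exponential norm. Bernstein's inequality and a union bound finish the proof. □

The final lemma adapts the sparse-mixture argument of Ingster et al. (2010) to binary covariates and unequal signal strengths.

**Lemma 4.** *Let $1\le s_0\le m$, $\ell=\log(1+m/s_0^2)$, $s_0\max(\ell,\ell^2)\le n$, and $\rho=c_0s_0\ell/n$. Fix $\omega_1,\dots,\omega_n\in[0,H]$. Let $z_1,\dots,z_n$ be independent and uniform on $\{\pm1\}^m$. Consider two laws for $(z_i,y_i)_{i\le n}$.*

- *Under $\mathbb M$, draw $\zeta$ uniformly from the vectors with $s_0$ entries equal to $\sqrt{\rho/s_0}$ and the rest zero. Then draw independent $y_i\sim N(\sqrt{\omega_i}\,\zeta^\top z_i,1)$.*
- *Under $\mathbb Q$, the $y_i\sim N(0,1+\rho\omega_i)$ are independent of each other and of the $z_i$.*

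*For $c_0$ sufficiently small in terms of $H$, we have $1+\chi^2(\mathbb M,\mathbb Q)\le e^{C(H)c_0}$.*

*Proof.* Consider one observation and two draws $\zeta,\zeta'$ whose supports share $J$ coordinates. Put $\varrho=\rho\omega/(1+\rho\omega)$, which we may assume is at most $1/16$. Let $a$ and $b$ be $\zeta^\top z$ and $\zeta'^\top z$, each multiplied by $\sqrt{\varrho/\rho}$. Integrating out $y$ shows that the $\mathbb Q$-expectation of the product of the two likelihood ratios is $\mathbb E_zF(a,b)$, where

$$F(a,b)=(1-\varrho^2)^{-1/2}\exp\Big\{\frac{(a+b)^2}{4(1+\varrho)}-\frac{(a-b)^2}{4(1-\varrho)}\Big\}.$$

If $z$ were standard Gaussian, $a+b$ and $a-b$ would be independent with variances $2\varrho(1\pm J/s_0)$. The expectation would then equal $(1-\varrho J/s_0)^{-1}$.

Replace the at most $2s_0$ relevant signs by Gaussian variables, one at a time. The first three moments agree, and each coefficient is at most $\sqrt{\varrho/s_0}$. The fourth partial derivatives of $F$ are bounded by $Ce^{a^2+b^2}$.

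To bound a Taylor remainder, let $\xi$ be the variable being replaced, and let $A,A'$ be the sums over the other coordinates. These sums are independent of $\xi$ and sub-Gaussian with variance proxy $\varrho$. The remainder has expectation at most

$$C(\varrho/s_0)^2\,\mathbb E\big[\xi^4e^{2A^2+2A'^2+4\varrho\xi^2}\big]\le C(\varrho/s_0)^2.$$

Consequently

$$\mathbb E_zF(a,b)\le(1-\varrho J/s_0)^{-1}+C\varrho^2/s_0\le\exp(C\rho J/s_0+C\rho^2/s_0).$$

Multiply over observations and use $n\rho^2/s_0\le c_0^2$. This gives

$$1+\chi^2\le e^{Cc_0^2}\,\mathbb Ee^{Cc_0\ell J}.$$

The variable $J$ is hypergeometric, so its moment generating function is at most that of a $\mathrm{Binomial}(s_0,s_0/m)$ variable (Hoeffding, 1963, Theorem 4). For $Cc_0\le1$,

$$\mathbb Ee^{Cc_0\ell J}\le\exp\Big\{\frac{s_0^2}m\big[(1+m/s_0^2)^{Cc_0}-1\big]\Big\}\le e^{Cc_0}.\qquad\square$$

### S1.1 Proof of Theorem 1

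We analyze one rotation of the folds, on the events of Lemmas 2 and 3. The proof has four steps.

**Step 1: the pilot.** The true $\theta_j$ is feasible for the pilot program. Put $d=\tilde\theta_j-\theta_j$. Minimality and the triangle inequality give

$$\frac{\|d^\gamma\|_1}{\sqrt s}+\frac{\|d^\beta\|_1}{\sqrt{s_\beta}}\le2\sqrt{\frac{s_\gamma}s}\,\|d^\gamma\|_2+2\|d^\beta\|_2. \tag{S6}$$

In particular, $N(d)\le4\|d\|_2$. Since $\lambda_{\min}(S)\ge1/K$,

$$PZ[d]^2\ge\mathbb E\,\mathrm{Var}(Z[d]\mid u)\ge K^{-2}\|d^\beta\|_2^2.$$

By (S2), (S6) and the choice of $s$,

$$\|d^\gamma\|_2\le\sqrt K\,\|u^\top d^\gamma\|_{L^2}\le\sqrt K\,\|Z[d]\|_{L^2}+3K^{3/2}\|d^\beta\|_2+\tfrac12\|d^\gamma\|_2 .$$

Together these yield $N(d)^2\le C\,PZ[d]^2$.

On the other hand, (2) and feasibility give

$$P_nZ[d]^2\le2C_1\lambda\|d\|_1\le2C_1\sqrt\varepsilon\,N(d).$$

Lemma 2(ii) now implies $N(d)^2\le C\sqrt\varepsilon N(d)+C\eta N(d)^2$. As $\eta$ is small, $N(d)\le C_2\sqrt\varepsilon$. Thus $\theta_j\in\Theta_j$, and every point of $\Theta_j$ is within $2C_2\sqrt\varepsilon$ of $\theta_j$ in the norm $N$.

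**Step 2: localizing the graph parameters.** Put $d_l=\bar\theta_l-\theta_l$ and $R_l=Z[d_l]$. We claim that for every $j$ and every $\beta$-atom $v$,

$$\Big|\sum_{a,k}v_{ak}P[\hat w_aR_jR_k]\Big|\le Cr. \tag{S7}$$

In the basic version, each expectation is at most $C\varepsilon$ by (S2). The sum is then at most $C\sqrt{s_\beta}\,\varepsilon\le Cr$.

In the refined version, the true parameter is feasible for (4), by Lemma 2(iii) and Step 1. Subtracting the two instances of (4) gives, for every $v'=(0,v'^\beta)$,

$$\Big|\sum_{b,k}v'_{bk}P_n[u_bZ[t]R_k]\Big|\le2C_1\eta N(v')N(t).$$

By Lemma 2(ii), replacing $P_n$ by $P$ changes the left side by at most

$$C\|v'\|_1\,\eta\sqrt\varepsilon\,N(t)\le C\sqrt{s_\beta\varepsilon}\;\eta N(v')N(t)\le C\eta N(v')N(t).$$

Take $t=d_j$, and let $v'$ be obtained from $v$ by applying $\mathrm{diag}(1,\hat W)$ to the covariate index. Because $\hat W$ is symmetric, its $\ell_1$ and $\ell_2$ operator norms are at most $K$. Hence $N(v')\le2K$. The left side of (S7) is therefore at most $C\eta\sqrt\varepsilon$, and (S1) proves the claim.

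By Lemma 3 and (S7), any $s_\beta$ coordinates of $(T_{jka}(\bar\theta)-[B_a]_{jk})_{a,k}$ have Euclidean norm at most some $x\le C(\sqrt{s_\beta}\lambda+r)\le Cr$.

Let $I$ be the set of retained coordinates, and let $I_0\supseteq\mathrm{supp}(\beta_j)$ have size $s_\beta$. The error of $\check\beta_j$ on $I$ is at most $x$. The unthresholded estimate has norm at most $x$ on $I\setminus I_0$, and therefore also on $I_0\setminus I$. So $\beta_j$ has norm at most $2x$ on $I_0\setminus I$, and $\|\check\beta_j-\beta_j\|_2\le3x$. This difference is $2s_\beta$-sparse, which gives

$$N(\check\beta_j-\beta_j)\le C_3r.$$

With Lemma 2(i), this shows that $\theta_j$ is feasible for (5).

**Step 3: the fourth-order bias.** Now put $d_j=\hat\theta_j-\theta_j$, and decompose

$$R_j=Z[d_j]=Q_j-M_j,\qquad Q_j=Z[d_j^\beta],\qquad M_j=u^\top d_j^\gamma .$$

The preceding steps give $N(d_j)\le C\sqrt\varepsilon$ and $N(d_j^\beta)\le Cr$. In particular $\|Q_j\|_{L^2}\le Cr$.

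Both $\hat\theta_j$ and $\theta_j$ satisfy (5). By (2) and Lemma 2(ii), for all $t$ and all $0\le a\le q$,

$$|P[u_aZ[t]R_j]|\le2C_1\lambda\|t\|_1+C\eta\sqrt\varepsilon\,N(t). \tag{S8}$$

We use (S8) twice. First take $t=d_k^\beta$. Since $\lambda\|t\|_1\le\sqrt\tau N(t)$, inequality (S1) gives

$$|P[u_aQ_kR_j]|\le Cr^2. \tag{S9}$$

Next take $a=0$, and let $t$ be a coordinate vector in the $\gamma$ part. This gives $\|P[uR_j]\|_\infty\le Cr$. Also $\|P[uQ_j]\|_\infty\le Cr$ by Cauchy–Schwarz. Since $d_j^\gamma=S^{-1}P[u(Q_j-R_j)]$, we obtain

$$\|d_j^\gamma\|_\infty\le Cr. \tag{S10}$$

The key identity is

$$R_jR_k=M_jM_k+Q_jR_k+Q_kR_j-Q_jQ_k .$$

Multiply it by $u_a$, with $a\ge1$, and take expectations. The two middle terms are $O(r^2)$ by (S9). The last term is $O(r^2)$ by Cauchy–Schwarz. For the first term, (6) and (S10) give

$$|P[u_aM_jM_k]|\le K\|d_j^\gamma\|_\infty\|d_k^\gamma\|_\infty\le Cr^2 .$$

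This last bound is unavailable for $a=0$. For $h\ge1$, however, $\hat w_h$ is a combination of $u_1,\dots,u_q$ whose coefficients have $\ell_1$ norm at most $K$. Hence

$$\max_{j,k}\max_{h\ge1}|P[\hat w_hR_jR_k]|\le Cr^2. \tag{S11}$$

**Step 4: conclusion.** Apply Lemma 3 on the third fold. Its first term satisfies

$$|A_{jkh}|\le C\lambda\sqrt{s_\beta}\,r\le Cr^2.$$

Since $\kappa s_\beta^2\lambda^4\le s_\beta\tau^2\le\tau$, we have

$$r^2\le C\{s_\beta L/n+\kappa(s_\gamma L/n)^2\}.$$

Condition (7) gives $\tau\le\lambda$. Part (a) now follows from (S5) and (S11), after averaging over the rotations.

For (b), note that

$$\psi_j(\hat\theta_k,\hat\theta_j)-\psi_j(\theta_k,\theta_j)=R_jY_k+R_kY_j+R_jR_k-d_k(u)_j .$$

This has $L^2$ norm at most $C\sqrt\varepsilon$, by (S2) and (S3). For $h\ge1$, (S4) gives

$$\|\hat w_h-w_h\|_{L^2}^2=\sum_b(\hat WS-I)_{hb}(\hat W-S^{-1})_{hb}\le C\lambda .$$

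The conditional variance of $Y_jY_k$ is bounded, so

$$P\big(\hat w_h\psi_j(\hat\theta_k,\hat\theta_j)-\phi_{jkh}\big)^2\le C(\varepsilon+\lambda). \tag{S12}$$

Condition on the first two folds and apply Chebyshev's inequality. Because $P\phi_{jkh}=0$, the empirical process term in (S5) differs from $P_n\phi_{jkh}$ by at most $C\sqrt{(\varepsilon+\lambda)/(\alpha n)}$, except with probability $\alpha/3$. Each observation belongs to exactly one final fold, so averaging proves (b) for $h\ge1$.

For $h=0$, we have $A_{jk0}=0$ and $\hat w_0=w_0$. Replace (S11) by $|P[R_jR_k]|\le C\varepsilon$ and argue in the same way. □

### S1.2 Proof of Theorem 2

In each case we construct a mixture of null laws and one alternative at total variation distance at most $1/4$. This proves the testing bound. By relabeling, we may choose convenient nodes and take $h\in\{0,1\}$. Responses that are not mentioned are independent standard Gaussians.

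**Step 1: the parametric term.** Let the covariates be independent signs, and let $\Gamma=0$. Compare $\Omega=I$ with

$$\Omega(u)=I+cn^{-1/2}u_h(e_1e_4^\top+e_4e_1^\top).$$

The Kullback–Leibler divergence of the samples is $O(c^2)$. Pinsker's inequality gives the term $n^{-1/2}$. It remains to obtain the other term of $\delta$, since we may use whichever term is larger.

**Step 2: the null mixture.** Put $m=\lfloor(q-1)/2\rfloor$ and $s_0=\lfloor s_\gamma/2\rfloor$. By (8), $m/s_0^2\ge q^{\nu/(2+\nu)}$. Thus the quantity $\ell$ in Lemma 4 satisfies $\frac{\nu}{2+\nu}\log q\le\ell\le\log q$. The lemma applies, with

$$\rho\asymp c_0s_\gamma\log q/n,\qquad \rho\le c_0 .$$

Take independent signs as covariates. Single out $u_1$ and two disjoint groups $z^+,z^-$ of $m$ other covariates.

Choose distinct $x_+,x_->0$, with $g(x_+)\ne g(x_-)$ if $f$ is not natural. Put $x_0=(x_++x_-)/2$. For $\sigma=\pm1$, define

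$$\xi^\sigma=\tfrac1{\sqrt2}\,(X_1+\sigma X_2,\ X_3+\sigma X_4)^\top,\qquad D_\sigma=\mathrm{diag}(x_0,x_\sigma),$$

$$b_\sigma=(f(x_0),f(x_\sigma))^\top,\qquad \omega_\sigma=b_\sigma^\top D_\sigma b_\sigma .$$

Draw $\zeta^+$ and $\zeta^-$ independently from the prior in Lemma 4. Given these and $u$, let the two vectors be independent with

$$\xi^\sigma\sim N\big(b_{\sigma u_1}\,(\zeta^\sigma)^\top z^\sigma,\ D_{\sigma u_1}^{-1}\big).$$

This is a law of the form (1). The precision matrix of the four responses has diagonal $x_0$. Its only nonzero off-diagonal pair is

$$\Omega(u)_{34}=u_1(x_+-x_-)/2.$$

Rows 1 and 3 of $\Gamma u$ equal $\{(\zeta^+)^\top z^++(\zeta^-)^\top z^-\}/\sqrt2$. Rows 2 and 4 equal the corresponding difference. Each row of $\Gamma$ therefore has at most $s_\gamma$ nonzeros, and

$$[B_1]_{14}=[B_0]_{13}=0.$$

**Step 3: the alternative.** Let $\Gamma=0$. Given $u$, let the two vectors be independent with

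$$\xi^\sigma\sim N\big(0,\ D_{\sigma u_1}^{-1}+\rho\,b_{\sigma u_1}b_{\sigma u_1}^\top\big).$$

The precision matrix of $\xi^\sigma$ is $D'_{\sigma u_1}$, where

$$D'_\sigma=D_\sigma-\frac{\rho\,D_\sigma b_\sigma b_\sigma^\top D_\sigma}{1+\rho\omega_\sigma},\qquad [D'_\sigma]_{12}=-\rho\,\pi_\sigma,\qquad \pi_\sigma=\frac{g(x_0)g(x_\sigma)}{1+\rho\omega_\sigma}.$$

Return to the original coordinates. The entries of $\Omega(u)$ within $\{1,3\}$, and within $\{2,4\}$, are those of $(D'_++D'_-)/2$. The entries between these two sets are those of $u_1(D'_+-D'_-)/2$. So $\Omega(u)$ is affine in $u_1$, its diagonal is constant, and $\|\beta_j\|_0\le4$. Moreover,

$$[B_0]_{13}=-\tfrac\rho2(\pi_++\pi_-),\qquad [B_1]_{14}=-\tfrac\rho2(\pi_+-\pi_-).$$

For small $c_0$ we conclude the following.

- For every link, $|[B_0]_{13}|\asymp\rho$.
- If $f$ is not natural, then $\pi_+-\pi_-=g(x_0)\{g(x_+)-g(x_-)\}+O(\rho)$. Hence $|[B_1]_{14}|\asymp\rho$.
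- If $f(x)=1/x$, then $\omega_\sigma=1/x_0+1/x_\sigma$ and
$$\pi_+-\pi_-=\frac{\rho\,(1/x_--1/x_+)}{(1+\rho\omega_+)(1+\rho\omega_-)}.$$
Hence $|[B_1]_{14}|\asymp\rho^2$. Constant multiples of this link are equivalent to it.

All these laws satisfy Assumptions 1–3 once $K\ge K_0(f)$. Assumptions 1 and 2 are immediate. For Assumption 3, write $\mu(u)=\mathbb E(X\mid u)$. Since $\|\Gamma\|_F$ is bounded, $\|\mu(u)\|_2$ has bounded $\psi_2$ norm. Given $u$, the variable $t(u)^\top X$ is Gaussian with mean at most $\|t(u)\|_2\|\mu(u)\|_2$ in absolute value and variance at most $C\|t(u)\|_2^2$. Now use (S3) and Hölder's inequality.

**Step 4: indistinguishability.** Condition on all observed values of $u_1$. Whiten $\xi^\sigma$ by $D_{\sigma u_1}^{1/2}$, and project it onto the direction $D_{\sigma u_1}^{1/2}b_{\sigma u_1}$. Under the mixture and the alternative, these projections follow the two laws in Lemma 4, with $\omega_i=\omega_{\sigma u_1^{(i)}}$. Under both, the orthogonal components are independent standard Gaussians.

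The two values of $\sigma$ give independent experiments. Therefore $1+\chi^2\le e^{2Cc_0}$, uniformly in the conditioning values. A small $c_0$ makes the total variation distance at most $1/4$. This proves (a).

**Step 5: part (b).** Let $f(x)=1/x$, and take the covariates $(u_1,z,u_1z)$, where $u_1$ and $z\in\{\pm1\}^m$ are independent signs. Add one more independent sign if needed to reach dimension $q$. These covariates have identity covariance and satisfy all of Assumption 1 except possibly (6).

Under the null mixture, let $\Omega=I$. Give $X_1$ the mean $\zeta^\top z$ and $X_4$ the mean $\zeta^\top(u_1z)$, with $\zeta$ drawn as in Lemma 4.

Under the alternative, let $\Gamma=0$, and give $(X_1,X_4)$ the covariance $I+\rho(1,u_1)^\top(1,u_1)$. Its precision matrix has constant diagonal, and

$$[B_1]_{14}=-\rho/(1+2\rho).$$

Assumptions 2 and 3 hold as before. The variable $(X_1+u_1X_4)/\sqrt2$ follows the two laws in Lemma 4 with $\omega_i=2$. Its orthogonal complement is independent standard Gaussian under both. The lemma completes the proof. □

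### S1.3 Proofs of the Corollaries

**Corollary 1.** An estimator that errs by less than $c\delta/2$ with probability at least $3/4$ yields a test whose error probabilities sum to at most $1/2$. Theorem 2 rules this out, which gives the lower bounds. The upper bounds follow from Theorem 1(b), Chebyshev's inequality for the average of the $\phi^{(i)}_{jkh}$, and the conditions $s_\beta L\le\sqrt n$ and $L\le K\log q$. □

**Corollary 2.** Under the conditions of (a), $\varepsilon+\lambda\to0$, and the remainder in Theorem 1(b) is $o_P(n^{-1/2})$. The variable $\phi_{jkh}$ has bounded fourth moment. Its variance is

$$V_{jkh}=\mathbb E\big[w_h^2\{\Omega(u)_{jj}\Omega(u)_{kk}+\Omega(u)_{jk}^2\}\big]\ge K^{-2}[S^{-1}]_{hh}\ge K^{-4}.$$

The Berry–Esseen theorem gives uniform asymptotic normality. By (S12), Markov's inequality and the triangle inequality in the empirical $L^2$ norm, $\hat V_{jkh}-V_{jkh}\to0$ in probability, uniformly over the class. This proves (a).

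On the event of Theorem 1(a), thresholding removes every null entry and keeps every entry of magnitude larger than $2t_n$. It leaves an error of at most $2t_n$ on each of the at most $s_\beta$ nonzero entries of a node. This proves (b). □
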